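# On the Stein Effect and the Existence of Optimal Predictive Densities Under Density Power Divergence and S-Divergence Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs, under an S-divergence loss, to require that a predictive density integrate to one. We consider a region of this family that contains the reversed density power divergences and the S-Hellinger distances with $0<\alpha<1$. In this region, the only admissible predictive densities ignore the data. This holds in every dimension and in a wide class of models. For the normal location model, we determine exactly which S-divergences have this property. In the same region, the Stein effect decides whether an optimal rule exists: there is a minimax predictive density if and only if $d\ge 3$, and it is never equivariant. The variance of a minimax predictive density must be unbounded in the observation $x$. Its smallest possible growth is $\Lambda\|x\|^{4/(d\alpha)}$, and we find the sharp constant $\Lambda$.

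**Résumé.** Pour une large classe de S-divergences, les seules densités prédictives admissibles sont celles qui ignorent les données. Dans le modèle normal, une densité prédictive minimax existe si et seulement si $d\ge3$. Nous déterminons la croissance minimale de sa variance, avec la constante exacte.

**Key words:** admissibility; minimaxity; Stein phenomenon; density power divergence; S-divergence; predictive density estimation; Hardy's inequality.

**AMS 2010 Mathematics Subject Classification:** Primary 62C15, 62C20; secondary 62C10, 62F15.

## 1. Introduction

Let $\varphi_v$ be the density of $N_d(0,vI_d)$. Our main model is

$$X\sim\varphi_{v_x}(\cdot-\theta),\qquad Y\sim q_\theta=\varphi_{v_y}(\cdot-\theta),\qquad \theta\in\mathbb R^d, \tag{1}$$

with $X$ and $Y$ independent and $v_x,v_y$ known. A *rule*, or predictive density, is a jointly measurable function $\hat q_x(y)\ge0$ such that $\int\hat q_x(y)\,dy=1$ for every $x$.

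For $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, put

$$A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\qquad p=A+B=1+\alpha.$$

The S-divergence of Ghosh *et al* (2017) between an estimate $f$ and a target $q$ is

$$S(f,q)=\int s(f(y),q(y))\,dy,\qquad s(f,q)=\frac{q^p}{A}-\frac{p}{AB}\,q^Bf^A+\frac{f^p}{B}, \tag{2}$$

defined by continuity when $AB=0$. The risk of a rule is $R(\theta,\hat q)=E_\theta S(\hat q_X,q_\theta)$. We use the same formulas for nonnegative functions of arbitrary mass.

The choice $\lambda=-1$ gives the density power divergence (DPD) of Basu *et al* (1998), and $\lambda=0$ gives the DPD with its arguments reversed. The choice $\lambda=-1/2$ gives the S-Hellinger distances. The edge $\alpha=0$ is the Cressie–Read family, and $\alpha=1$ is integrated squared error.

Ommane and Ouassou (2019) construct predictive densities under DPD loss by minimizing the posterior loss at each $y$ and dividing the result by its integral. For $\alpha=0$ this normalization is optimal; see Corcuera and Giummolè (1999) and Amari (2007). Their construction suggests a question. *When $\alpha>0$, what does the constraint $\int\hat q_x=1$ cost, and which optimal rules survive it?*

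We answer it in the region

$$0<\alpha<1,\quad 0<B<1,\qquad\text{that is,}\qquad 0<\alpha<1,\quad -1<\lambda<\frac{\alpha}{1-\alpha}. \tag{C}$$

Call a rule *trivial* if there is a fixed $\theta_0$ such that $\hat q_X=q_{\theta_0}$ almost surely. Our results are as follows.

1. Under (C), a minimax rule exists if and only if $d\ge3$ (Theorem 1).
2. Under (C), the admissible rules are exactly the trivial ones. Normality is not needed here (Theorem 2).
3. In model (1), this collapse occurs for no other S-divergence, except when $B=0$ and $d\alpha\ge2$ (Theorem 3).
4. Under (C) with $d\ge3$, we find the smallest possible growth of the variance of a minimax rule, and a rule attaining it (Theorem 4).

The known results for the neighbouring losses look quite different. Under Kullback–Leibler loss, the best equivariant rule is minimax in every dimension (Liang and Barron (2004)) and inadmissible for $d\ge3$ (Komaki (2001)). Ghosh *et al* (2008) and Kubokawa *et al* (2015) prove the analogues for power divergences and for integrated squared error. Brown *et al* (2008) show that generalized Bayes rules form a complete class under Kullback–Leibler loss. Their proof adds sub-probability densities to the action space and uses the fact that these actions are dominated. That fact fails under (C).

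The closest results to Theorem 2 that we know are those of Fourdrinier *et al* (2011) and L'Moudden and Marchand (2018). They improve large classes of plug-in densities, at $\alpha=0$, by expanding the variance. Theorem 2 applies to every nontrivial rule, and rests on an exact identity for soft thresholding (Lemma 1). We know of no earlier counterpart of Theorems 1, 3 and 4.

**Remark 1.** Definition (2) of Ommane and Ouassou (2019) corresponds to $\lambda=-1$. Their Remark 1, their Bayes formula and their benchmark $N_d(x,(v_y+\alpha v_x)I_d)$ correspond to $\lambda=0$. Remark 2 below treats both readings.

## 2. Preliminary results

For $q>0$ we have $s(q,q)=0$ and

$$\frac{\partial s}{\partial f}(f,q)=p f^\alpha\,\frac{1-(q/f)^B}{B}, \tag{3}$$

where the fraction means $\log(f/q)$ if $B=0$. Thus $s\ge0$, with equality only at $f=q$. If $A,B>0$ and $q\in L^p$, Young's inequality shows that $S(f,q)<\infty$ if and only if $f\in L^p$. The three terms of (2) can then be integrated separately.

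For densities $f,q$ and $0<B<1$ we shall use the standard bound

$$1-\int q^Bf^{1-B}\ge c_B\|f-q\|_1^2,\qquad c_B=\tfrac14\min(B,1-B). \tag{4}$$

Indeed, if $B\le1/2$ then $q^Bf^{1-B}\le2B\sqrt{qf}+(1-2B)f$. The left side is therefore at least $B\|\sqrt f-\sqrt q\|_2^2\ge B\|f-q\|_1^2/4$. The case $B\ge1/2$ is symmetric.

### 2.1. Removing mass and restoring it

For $t\ge0$, define the soft thresholding

$$T_tf=(f^\alpha-t)_+^{1/\alpha}.$$

The next lemma shows that thresholding initially lowers the loss against every target other than $f$ itself.

**Lemma 1.** *Assume (C), and let $f,q\in L^p$ be densities. For $t>0$,*

$$\begin{aligned}S(f,q)-S(T_tf,q)&=\frac{p}{\alpha B}\int_0^t\!\!\int\big[T_uf-q^B(T_uf)^{1-B}\big]\,dy\,du\\&\ge\frac{pt}{\alpha B}\Big(c_B\|f-q\|_1^2-\|f-T_tf\|_1\Big).\end{aligned}$$

**Proof.** Since $A-\alpha=1-B>0$, we have pointwise

$$f^p-(T_tf)^p=\frac p\alpha\int_0^tT_uf\,du,\qquad f^A-(T_tf)^A=\frac A\alpha\int_0^t(T_uf)^{1-B}du.$$

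Substitution in (2) gives the identity. The inequality follows from $T_tf\le T_uf\le f$ and (4). ∎

The mass that was removed can be put back at an arbitrarily small cost, uniformly in the target.

**Lemma 2.** *Assume (C). Let $f,q\in L^p$ be nonnegative, with $\int f=1-\varepsilon\le1$, and let $h$ be a bounded density. Then*

$$S(f+\varepsilon h,q)-S(f,q)\le\frac1B\Big(\varepsilon^p\int h^p+p\int f^\alpha h\Big)\le\frac3B\|h\|_\infty^\alpha .$$

**Proof.** The middle term of (2) is nonincreasing in $f$. For the last term, use

$$(a+b)^p-a^p=p\int_0^b(a+u)^\alpha du\le pa^\alpha b+b^p.$$

Finally, $\int h^p\le\|h\|_\infty^\alpha$, and $\int f^\alpha h\le(\int fh)^\alpha\le\|h\|_\infty^\alpha$ by Jensen's inequality. ∎

### 2.2. The posterior power mean

In model (1), let $B>0$. For a probability measure $\Pi$ on $\mathbb R^d$, set

$$M_\Pi(y)=\Big(\int q_\theta^B(y)\,\Pi(d\theta)\Big)^{1/B}.$$

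By (3), $\int s(f,q_\theta)\Pi(d\theta)$ and $s(f,M_\Pi)$ have the same derivative in $f$. Hence

$$\int S(f,q_\theta)\,\Pi(d\theta)=S(f,M_\Pi)+\int S(M_\Pi,q_\theta)\,\Pi(d\theta). \tag{5}$$

If $\Pi$ has finite support, this holds for all real $B$, with the geometric mean at $B=0$.

**Proposition 1.** *Assume (1) and (C). If the posterior $\Pi$ is not a point mass, no density minimizes the posterior loss.*

**Proof.** Jensen's inequality gives $M_\Pi\le\int q_\theta\,\Pi(d\theta)$. Equality almost everywhere would force $\Pi$ to be a point mass. So $\int M_\Pi<1$, and $S(f,M_\Pi)>0$ for every density $f$. By Lemma 2, the infimum of $S(f,M_\Pi)$ over densities is $0$. ∎

Under the flat prior the posterior is $N_d(x,v_xI_d)$. A Gaussian integration shows that its power mean is $M_0(y-x)$, where

$$M_0=\rho\,\varphi_\tau,\qquad\tau=v_y+Bv_x,\qquad\rho=(v_y/\tau)^{d(1-B)/(2B)}.$$

The missing mass $1-\rho$ can be large. For $\lambda=0$, $\alpha=1/2$ and $v_x=v_y$, we get $\rho=(2/3)^{d/2}$.

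For later use, put

$$b=\int\varphi_{v_y}^p,\qquad J=\int M_0^p=b\,(v_y/\tau)^{dA/(2B)},\qquad R^*=\frac{b-J}{A},\qquad\kappa=\frac{Jv_x^2}{2\tau}.$$

Applying (5) with $\Pi=N_d(0,v_xI_d)$, we find that for any $g\ge0$ the equivariant function $g(y-x)$ has constant risk

$$R^*+S(g,M_0). \tag{6}$$

## 3. Minimaxity results

**Theorem 1.** *Assume (1) and (C). Then $\inf_{\hat q}\sup_\theta R(\theta,\hat q)=R^*$. The infimum is attained if and only if $d\ge3$, and it is never attained by a translation equivariant rule.*

The lower bounds use slowly varying priors, in the tradition of Blyth (1951). Comparing Bayes risks with a Dirichlet integral is an idea of Brown (1971); see also Bickel (1981) for rescaled priors.

Let $\pi>0$ be integrable, with $\log\pi$ Lipschitz, and consider the prior $\pi(\theta/n)\,d\theta$. Write $m_n$ for the marginal density of $X$. Write $M_{n,\xi}(y)$ for the posterior power mean given $X=n\xi$, evaluated at $n\xi+y$.

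**Lemma 3.** *Let $A,B>0$. There is a constant $C$ such that, for all $n\ge1$, $\xi$ and $y$,*

$$\Big|\log\frac{m_n(n\xi)}{\pi(\xi)}\Big|\le\frac Cn,\qquad\Big|\log\frac{M_{n,\xi}(y)}{M_0(y)}\Big|\le\frac{C(1+\|y\|)}{n}. \tag{7}$$

*Moreover,*

$$n^2\int m_n(n\xi)\,S(M_0,M_{n,\xi})\,d\xi\longrightarrow4\kappa\int\|\nabla\sqrt\pi\|^2 .$$

**Proof.** See the Appendix.

If $\psi\ge0$ is Lipschitz with compact support, then for every $\varepsilon>0$ we may take

$$\sqrt{\pi(\xi)}=\psi(\xi)+\varepsilon e^{-\|\xi\|}. \tag{8}$$

As $\varepsilon\to0$, the integral $\int\|\nabla\sqrt\pi\|^2$ tends to $\int\|\nabla\psi\|^2$.

**Proof of Theorem 1.** By (6) and Lemma 2, the risks of equivariant rules come arbitrarily close to $R^*$. None equals $R^*$, because $\rho<1$.

Let $\hat q$ have maximum risk $\bar R<\infty$, and put $f_{n,\xi}(y)=\hat q_{n\xi}(n\xi+y)$. Use (5) to compare the Bayes risks of $\hat q$ and of $M_0(y-x)$, and divide by $n^d$. This gives

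$$\int m_n(n\xi)S(f_{n,\xi},M_{n,\xi})\,d\xi\le(\bar R-R^*)\int\pi+\int m_n(n\xi)S(M_0,M_{n,\xi})\,d\xi .$$

The left side is nonnegative and the last term tends to $0$. Thus $\bar R\ge R^*$, which identifies the minimax value.

If $\hat q$ is minimax, the same inequality gives

$$\limsup_{n\to\infty}\;n^2\int m_n(n\xi)S(f_{n,\xi},M_{n,\xi})\,d\xi\le4\kappa\int\|\nabla\sqrt\pi\|^2. \tag{9}$$

Suppose that $d\le2$. Substitute $x=n\xi$ in (9) and use $n^{2-d}\ge1$. By (7), $m_n(x)\to\pi(0)$ and $M_{n,x/n}\to M_0$ pointwise. Fatou's lemma in $(x,y)$, followed by $\varepsilon\to0$ in (8), yields

$$\psi(0)^2\int S\big(\hat q_x(x+\cdot),M_0\big)\,dx\le4\kappa\int\|\nabla\psi\|^2 .$$

Take $\psi=(1-|\xi|/N)_+$ if $d=1$, and $\psi=(1-\log_+\|\xi\|/\log N)_+$ if $d=2$. The right side tends to $0$ as $N\to\infty$. Therefore

$$\hat q_x(y)=M_0(y-x)\quad\text{almost everywhere}. \tag{10}$$

This is impossible, since $\int M_0=\rho<1$.

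For $d\ge3$, a minimax rule is constructed in Theorem 4. ∎

**Remark 2.** Let $0<\alpha<1$. By (6), the rule $N_d(x,(v_y+\alpha v_x)I_d)$ is strictly dominated by another equivariant rule, both for $\lambda=0$ and for $\lambda=-1$. So Theorems 2 and 5 of Ommane and Ouassou (2019) hold under neither reading of the loss.

For $\lambda=-1$ we have $\rho=1$ and $M_0=\varphi_{v_x+v_y}$. The derivations of $\bar R\ge R^*$ and of (10) used only $A,B>0$. Hence, under their loss (2), $N_d(x,(v_x+v_y)I_d)$ is the unique minimax rule for $d\le2$, and is therefore admissible. For this corrected benchmark, that settles the two-dimensional predictive case postponed in their Remark 4.

## 4. Admissibility of predictive densities in any dimension

Consider a general model, in which $X$ has law $P_\theta$ on any measurable space and the target $q_\theta$ is a density in $L^p(\mathbb R^d)$. We assume the following.

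- **(H1)** The laws $P_\theta$ are mutually absolutely continuous.
- **(H2)** Whenever $q_{\theta_n}$ converges in $L^1$, there is a $\theta$ such that the limit is $q_\theta$ and $P_{\theta_n}\to P_\theta$ in total variation.

Model (1) satisfies both conditions, since $L^1$ convergence of $q_{\theta_n}$ forces $\theta_n$ to converge.

**Theorem 2.** *Under (C), (H1) and (H2), a rule is admissible if and only if it is trivial.*

**Proof.** The trivial rule $q_{\theta_0}$ has zero risk at $\theta_0$. Any rule that is at least as good equals $q_{\theta_0}$ almost surely under $P_{\theta_0}$, and hence under every $P_\theta$. So trivial rules are admissible.

Let $\hat q$ be nontrivial. If its risk is infinite everywhere, any trivial rule dominates it. We may therefore assume that its risk is finite somewhere, so that $\hat q_X\in L^p$ almost surely.

*Step 1: an event on which the rule errs, uniformly in $\theta$.* The law of $\hat q_X$ on the separable space $L^1$ is inner regular, and its null sets do not depend on $\theta$. If this law is a point mass, let $\mathcal K$ be its support. Otherwise, let $\mathcal K$ be the union of two disjoint compact sets of densities, each of positive probability.

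In both cases $G=\{x:\hat q_x\in\mathcal K\}$ has positive probability, and there is no $\theta$ such that $\hat q_X=q_\theta$ almost surely on $G$. We claim that

$$\eta:=\inf_\theta E_\theta\big[\|\hat q_X-q_\theta\|_1^2\;\big|\;G\big]>0. \tag{11}$$

Suppose that the conditional expectation tends to $0$ along a sequence $\theta_n$. Then the distance from $q_{\theta_n}$ to $\mathcal K$ tends to $0$, so a subsequence converges in $L^1$. Take $\theta$ as in (H2). The integrands in (11) are bounded and converge uniformly, and the laws converge in total variation. Hence $E_\theta[\|\hat q_X-q_\theta\|_1^2\mid G]=0$, a contradiction.

*Step 2: the improvement.* The map $z\mapsto(z^\alpha-t)_+^{1/\alpha}$ is $1$-Lipschitz, and $T_tf\to f$ in $L^1$ as $t\to0$. By compactness,

$$\varepsilon_t:=\sup_{f\in\mathcal K}\|f-T_tf\|_1\longrightarrow0 .$$

Fix $t>0$ with $\varepsilon_t\le c_B\eta/2$. Let $h$ be the uniform density on a ball so large that $3\|h\|_\infty^\alpha\le ptc_B\eta/(4\alpha)$. Define

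$$\tilde q_x=\begin{cases}T_t\hat q_x+\|\hat q_x-T_t\hat q_x\|_1\,h,&x\in G,\\ \hat q_x,&x\notin G.\end{cases}$$

This is a rule. Lemmas 1 and 2, together with (11), give for every $\theta$

$$R(\theta,\tilde q)\le R(\theta,\hat q)-\frac{ptc_B\eta}{4\alpha B}\,P_\theta(G).$$

The improvement is strict wherever $\hat q$ has finite risk. ∎

**Corollary 1.** *Under (1) and (C), no rule is both admissible and minimax, in any dimension.*

**Proof.** The risk of a trivial rule tends to $b/A+b/B>R^*$ as $\|\theta\|\to\infty$. ∎

The next theorem locates the phenomenon within the whole S-divergence family.

**Theorem 3.** *In model (1), let $\alpha\in[0,1]$ and $\lambda\in\mathbb R$. Every admissible rule is trivial if and only if either (C) holds, or $B=0$ and $d\alpha\ge2$.*

**Proof.** See the Appendix.

## 5. The Stein effect and the variance of minimax predictive densities when the dimension is at least three

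Throughout this section we assume (1), (C) and $d\ge3$. Shrinking the centre of $M_0$ saves an amount of risk of order $\|\theta\|^{-2}$. We use this saving to pay for the missing mass $1-\rho$.

For a density $f$, write $\operatorname{Var}(f)=\inf_c\int\|y-c\|^2f(y)\,dy$. Let

$$h_*(y)=c_*\big(1-\|y\|^2/r^2\big)_+^{1/\alpha},\qquad r^2=1+\frac{2p}{d\alpha},\qquad K=\int h_*^p,$$

where $c_*$ makes $h_*$ a density. Under $h_*$, the variable $\|y\|^2/r^2$ has the $\mathrm{Beta}(d/2,1+1/\alpha)$ law, so $\operatorname{Var}(h_*)=1$.

We need the classical moment–entropy inequality (see Lutwak *et al* (2007)). For nonzero integrable $g\ge0$ and any $c\in\mathbb R^d$,

$$\int g^p\ge K\Big(\int g\Big)^{p+d\alpha/2}\Big(\int\|y-c\|^2g\Big)^{-d\alpha/2}. \tag{12}$$

To check it, translate and rescale so that $c=0$ and $\int g=\int\|y\|^2g=1$. Convexity then gives

$$\int g^p-K\ge p\int h_*^\alpha(g-h_*)\ge pc_*^\alpha\int\big(1-\|y\|^2/r^2\big)(g-h_*)=0.$$

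Now set

$$\Gamma=\frac{K(1-\rho)^p}{B\kappa(d-2)^2},\qquad\Lambda=(1-\rho)\,\Gamma^{2/(d\alpha)} .$$

For $a\ge2$, let $\ell(x)=(a+\|x\|^2)^{1/2}$, and define

$$\delta(x)=\Big(1-\frac{(d-2)v_x}{\ell(x)^2}\Big)x,\qquad\sigma(x)^{d\alpha}=\frac{\Gamma}{\ell(x)^{-2}-\ell(x)^{\alpha-3}}.$$

The estimator $\delta$ has the form used by Stein (1956). Our rule is

$$\hat q^{\,a}_x(y)=\rho\,\varphi_\tau\big(y-\delta(x)\big)+\frac{1-\rho}{\sigma(x)^d}\,h_*\Big(\frac{y-\delta(x)}{\sigma(x)}\Big). \tag{13}$$

**Theorem 4.** *Assume (1), (C) and $d\ge3$.*

1. *For all sufficiently large $a$, we have $R(\theta,\hat q^{\,a})<R^*$ for every $\theta$, and*
$$\lim_{\|x\|\to\infty}\|x\|^{-4/(d\alpha)}\operatorname{Var}(\hat q^{\,a}_x)=\Lambda .$$
2. *Every minimax rule satisfies*
$$\operatorname*{ess\,lim\,sup}_{\|x\|\to\infty}\ \|x\|^{-4/(d\alpha)}\operatorname{Var}(\hat q_x)\ge\Lambda .$$

In particular, no normal predictive density with a fixed variance is minimax, whatever estimator is used for its mean.

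### 5.1. The minimax rule

**Proof of Theorem 4, part 1.** The limit follows from $\operatorname{Var}(\hat q_x^{\,a})=\rho d\tau+(1-\rho)\sigma(x)^2$. In the rest of the proof, constants do not depend on $\theta$ or on $a\ge2$, and $\ell$ stands for $\ell(\theta)$.

*The gain from shrinkage.* A Gaussian integration gives the reflected normal loss

$$S\big(M_0(\cdot-\mu),q_\theta\big)=\frac bA+\frac JB-C_0e^{-\|\mu-\theta\|^2/(2\gamma)},\qquad\gamma=\frac{v_y}B+\frac\tau A,$$

for a constant $C_0$. At $\mu=X$ its expectation is $R^*$, so $C_0E_\theta e^{-\|X-\theta\|^2/(2\gamma)}=pJ/(AB)$.

Put $g(x)=\delta(x)-x$. As in Kubokawa *et al* (2015), we absorb this Gaussian factor into the law of $X$. The gain becomes

$$\Delta(\theta):=R^*-E_\theta S\big(M_0(\cdot-\delta(X)),q_\theta\big)=\frac{pJ}{AB}\,E\big[e^{-U}-1\big],$$

where

$$U=\frac{2Z\cdot g(\theta+Z)+\|g(\theta+Z)\|^2}{2\gamma},\qquad Z\sim N_d(0,wI_d),\qquad w=\frac{v_x\gamma}{v_x+\gamma}.$$

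For $j=0,1,2$, the derivatives of $g$ of order $j$ at $x$ are $O(\ell(x)^{-1-j})$. Since $\ell(\cdot)\ge1$ is $1$-Lipschitz, we also have

$$\ell(\theta+z)^{-1}\le(1+\|z\|)\,\ell^{-1}. \tag{14}$$

Therefore $|U|\le C(1+\|Z\|)$ and $|U|\le C(1+\|Z\|)^2/\ell$, which give $E|U|^3e^{|U|}=O(\ell^{-3})$. Taylor's formula for $g$, with (14), gives

$$EU=\frac{2w\operatorname{div}g(\theta)+\|g(\theta)\|^2}{2\gamma}+O(\ell^{-3}),\qquad EU^2=\frac{w\|g(\theta)\|^2}{\gamma^2}+O(\ell^{-3}).$$

Expanding $e^{-U}$ to second order and using $v_x+\gamma=p\tau/(AB)$, we obtain

$$\Delta(\theta)=\frac J{2\tau}\Big(-2v_x\operatorname{div}g(\theta)-\|g(\theta)\|^2\Big)+O(\ell^{-3}).$$

The expression in parentheses equals

$$(d-2)v_x^2\Big(\frac{2d}{\ell^2}-\frac{(d+2)\|\theta\|^2}{\ell^4}\Big)\ge\frac{(d-2)^2v_x^2}{\ell^2}.$$

Consequently,

$$\Delta(\theta)\ge\kappa(d-2)^2\ell^{-2}-C\ell^{-3}. \tag{15}$$

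*The cost of the missing mass.* By the first bound of Lemma 2, the second term of (13) raises the loss by at most

$$\frac{K(1-\rho)^p}{B\sigma(x)^{d\alpha}}+\frac{pc_*\int M_0^\alpha}{B\sigma(x)^d}\le\kappa(d-2)^2\big(\ell(x)^{-2}-\ell(x)^{\alpha-3}\big)+C\ell(x)^{-2/\alpha}.$$

By (14) and the mean value theorem, $E_\theta\,\ell(X)^{-k}=\ell^{-k}+O(\ell^{-k-1})$ for each $k>0$. Combining this with (15) gives

$$R^*-R(\theta,\hat q^{\,a})\ge\kappa(d-2)^2\ell^{\alpha-3}-C\big(\ell^{-3}+\ell^{-2/\alpha}\big).$$

Since $0<\alpha<1$, we have $3-\alpha<\min(3,2/\alpha)$. As $\ell\ge\sqrt a$, the right side is positive for all $\theta$ once $a$ is large. ∎

### 5.2. Optimality of the constant

**Lemma 4.** *Let $M_n$ satisfy $|\log(M_n(y)/M_0(y))|\le C(1+\|y\|)/n$. Let $f_n$ be densities with $\operatorname{Var}(f_n)\le Wn^{4/(d\alpha)}$ for all large $n$. Then*

$$\liminf_{n\to\infty}n^2S(f_n,M_n)\ge\frac KB(1-\rho)^{p+d\alpha/2}\,W^{-d\alpha/2}=\kappa(d-2)^2\Big(\frac\Lambda W\Big)^{d\alpha/2}.$$

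**Proof.** See the Appendix.

**Proof of Theorem 4, part 2.** Let $\hat q$ be minimax, and let $L>0$ be such that $\operatorname{Var}(\hat q_x)\le L\|x\|^{4/(d\alpha)}$ for almost all $x$ outside some ball. For almost every $\xi$, Lemma 4 applies to $f_{n,\xi}$ and $M_{n,\xi}$, with $W=L\|\xi\|^{4/(d\alpha)}$.

Apply Fatou's lemma in (9), and then let $\varepsilon\to0$ in (8). For every compactly supported Lipschitz $\psi\ge0$, we get

$$(d-2)^2\Big(\frac\Lambda L\Big)^{d\alpha/2}\int\frac{\psi^2}{\|\xi\|^2}\,d\xi\le4\int\|\nabla\psi\|^2d\xi .$$

The sharp form of Hardy's inequality states that, for $d\ge3$, the infimum of $\int\|\nabla\psi\|^2\big/\int\psi^2\|\xi\|^{-2}$ over such nonzero $\psi$ is $(d-2)^2/4$; see Balinsky *et al* (2015, Chapter 1). Hence $L\ge\Lambda$. ∎

## 6. Inadmissibility when the covariance matrix is unknown

**Corollary 2.** *Assume (C). Let $X_1,\dots,X_n$ be independent with a common density $q\in\mathcal Q$, which is to be estimated. Suppose that $\mathcal Q\subset L^p$ is an $L^1$-closed set of almost everywhere positive densities. Then the admissible rules are exactly the trivial ones. This applies, for all $n$ and $d$, to:*

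1. *the family $N_d(\theta,vI_d)$, with $\theta$ and $v$ unknown;*
2. *the family $N_d(\theta,\Sigma)$, with $\theta$ and $\Sigma$ unknown;*
3. *the family of all mixtures $\varphi_1*F$, with $F$ an unknown probability measure.*

**Proof.** Positivity gives (H1). Closedness and the bound $\|q^{\otimes n}-\tilde q^{\otimes n}\|_1\le n\|q-\tilde q\|_1$ give (H2). So Theorem 2 applies.

A weak limit of normal laws is normal, its parameters are the limits of the parameters, and it is nonsingular if it has a density. This shows that the first two families are closed. For the third, $L^1$ convergence of $\varphi_1*F_k$ makes the sequence $F_k$ tight. The limit is then $\varphi_1*F$ for any weak limit point $F$. ∎

## 7. Appendix

**Proof of Lemma 3.** Let

$$Z\sim N_d(0,v_xI_d),\qquad Z_y\sim N_d\Big(\frac{Bv_x}\tau y,\ \frac{v_xv_y}\tau I_d\Big).$$

Then $m_n(n\xi)=E\pi(\xi+Z/n)$. Completing the square in $\varphi_{v_y}^B(y-z)\varphi_{v_x}(z)$ gives

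$$\Omega_n(\xi,y):=\Big(\frac{M_{n,\xi}(y)}{M_0(y)}\Big)^B=\frac{E\pi(\xi+Z_y/n)}{E\pi(\xi+Z/n)}.$$

Let $L_0$ be the Lipschitz constant of $\log\pi$. For any Gaussian vector $V$, Jensen's inequality gives

$$\Big|\,n\log\frac{E\pi(\xi+V/n)}{\pi(\xi)}\Big|\le\log Ee^{L_0\|V\|},$$

which proves (7).

The function $\pi$ is differentiable at almost every $\xi$. At such a point, the quantity inside the absolute value tends to $\nabla\log\pi(\xi)\cdot EV$, by dominated convergence. Thus

$$n\log\Omega_n(\xi,y)\longrightarrow\frac{Bv_x}{\tau}\,y\cdot\nabla\log\pi(\xi).$$

By homogeneity of $s$,

$$S(M_0,M_{n,\xi})=\int M_0^p\,\Phi(\log\Omega_n)\,dy,\qquad\Phi(z)=\frac{e^{pz/B}}A-\frac{pe^z}{AB}+\frac1B .$$

We have $\Phi(z)\sim pz^2/(2B^2)$ as $z\to0$, and $\Phi(z)\le Cz^2e^{C|z|}$ for all $z$. By (7), the function $n^2m_n(n\xi)M_0^p(y)\Phi(\log\Omega_n)$ is bounded by the integrable function

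$$C\pi(\xi)M_0^p(y)(1+\|y\|)^2e^{C\|y\|}.$$

Since $\int yy^{t}M_0^p\,dy=(J\tau/p)I_d$, dominated convergence gives the limit

$$\frac p{2B^2}\cdot\frac{B^2v_x^2}{\tau^2}\cdot\frac{J\tau}p\int\pi\|\nabla\log\pi\|^2=4\kappa\int\|\nabla\sqrt\pi\|^2 .\qquad∎$$

**Proof of Theorem 3.** Theorem 2 covers (C). We treat the boundary case first, and then all remaining cases.

*(a) The case $B=0$, $d\alpha\ge2$.* Here $0<\alpha<1$ and $s(f,q)=f^p\log(f/q)-(f^p-q^p)/p$. Let $\hat q$ be a nontrivial rule whose risk is finite somewhere. Take $\mathcal K$, $G$, $\eta$ and $\varepsilon_t$ as in the proof of Theorem 2, and fix $t>0$ with $\varepsilon_t\le\min(\eta/16,1/4)$.

Differentiating $s(T_uf,q_\theta)$ in $u$ by means of (3) gives

$$S(f,q_\theta)=S(T_tf,q_\theta)+\frac p\alpha\int_0^tI_u(f,\theta)\,du,\qquad I_u(f,\theta)=\int T_uf\,\log\frac{T_uf}{q_\theta}\,dy.$$

The last integrand is at least $-q_\theta$, so the identity holds with values in $(-\infty,\infty]$.

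Let $f\in\mathcal K$ and $u\le t$. From $\log z\ge2(1-z^{-1/2})$ and (4) with exponent $1/2$, we get

$$I_u(f,\theta)\ge\tfrac14\|f-q_\theta\|_1^2-2\varepsilon_t.$$

By compactness, some ball $D$ has $\int_Df\ge3/4$ for all $f\in\mathcal K$, and then $\int_DT_uf\ge1/2$. The log-sum inequality on $D$ gives

$$I_u(f,\theta)\ge-\tfrac12\log\int_Dq_\theta-2 .$$

The first bound has conditional expectation at least $\eta/8$, and the second grows like $\|\theta\|^2$. Hence, for some $c>0$,

$$E_\theta\big[I_u(\hat q_X,\theta)\mid G\big]\ge c\,(1+\|\theta\|^2)\qquad\text{for all }\theta\text{ and all }u\le t. \tag{16}$$

To restore the mass, let $h_N=Z_N^{-1}(1+\|y\|^2)^{-1/\alpha}\mathbf 1\{\|y\|\le N\}$, where $Z_N$ is the normalizing constant. Then $\int(1+\|y\|^2)h_N^p=Z_N^{-\alpha}$. Moreover $Z_N\to\infty$, because $d\alpha\ge2$.

The set $\{T_tf>0\}$ has volume at most $t^{-1/\alpha}$, so its $h_N$-mass is at most $1/2$ for large $N$, uniformly in $f$. We can therefore complete $T_tf$ to a density by adding a multiple $k$ of $h_N\mathbf 1\{T_tf=0\}$, with $k\le2h_N\le1$. Since

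$$s(k,q_\theta)-s(0,q_\theta)\le k^p\log_+(1/q_\theta)\le C(1+\|\theta\|^2)(1+\|y\|^2)h_N^p,$$

this costs at most $C(1+\|\theta\|^2)Z_N^{-\alpha}$. By (16), thresholding and completing on $G$ yields a dominating rule when $N$ is large.

*(b) All remaining cases.* Put a prior on two distinct points $\theta_1,\theta_2$. The Bayes risk is finite, because the divergences between $q_{\theta_1}$ and $q_{\theta_2}$ are finite. The posterior power mean $M$ lies between the minimum and the maximum of these two densities.

We shall find a number $c$ and a density $f_c$ such that $f_c(y)$ is the unique minimizer of $z\mapsto s(z,M(y))-cz$ on $[0,\infty)$. By (5), $f_c$ is then the unique Bayes action. Write $D(z)=pz^\alpha(1-(M/z)^B)/B$ for the derivative (3).

- If $B=1$, take $c=0$ and $f_c=M$.
- If $\alpha=0$, then $D$ is strictly increasing, and $f_c=M/\int M$ makes $D(f_c)$ constant in $y$.
- If $\alpha>0$ and $B>1$, then $A<1$, and $D(z)=p(z^\alpha-M^Bz^{A-1})/B$ increases from $-\infty$ to $\infty$. The root $f_c$ of $D=c$ decreases continuously from $M$ to $0$ as $c$ goes from $0$ to $-\infty$. Since $1\le\int M<\infty$, some $f_c$ has mass one.
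- If $\alpha>0$ and $B\le0$, then $D<0$ on $(0,M)$, and $D$ increases from $0$ to $\infty$ on $[M,\infty)$. For $c\ge0$, the root $f_c\ge M$ of $D=c$ is the unique minimizer. It increases continuously from $M$ to $\infty$ with $c$. Since $\int M\le1$, some $f_c$ has mass one, provided that every $f_c$ is integrable.

We check this integrability. If $B<0$, the equation $D(f_c)=c$ gives

$$f_c\le\max\big(2M,\ CM^{|B|/(\alpha+|B|)}\big),$$

which has Gaussian tails. If $B=0$, then $f_c$ is bounded, and at each $y$ either $f_c\le\sqrt M$ or $c\ge\frac p2f_c^\alpha\log(1/M)$. So $f_c=O(\|y\|^{-2/\alpha})$, which is integrable because now $d\alpha<2$.

In each case $f_c$ is given by an explicit formula or by monotone equations, so it depends measurably on $x$. The resulting rule is the unique Bayes rule, and is therefore admissible.

It remains to see that this rule is not trivial. Let $w_1(x),w_2(x)$ be the posterior weights. Comparison with the action $q_{\theta_1}$ gives

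$$S(\hat q_x,q_{\theta_1})\le\frac{w_2(x)}{w_1(x)}\,S(q_{\theta_1},q_{\theta_2}).$$

The ratio $w_2/w_1$ has essential infimum $0$. A constant Bayes rule would thus equal $q_{\theta_1}$. By symmetry it would also equal $q_{\theta_2}$, which is impossible. ∎

**Proof of Lemma 4.** Pass to a subsequence that realizes the lower limit. We may assume that this limit is finite, so that $S(f_n,M_n)\to0$. Fix $\varepsilon>0$ and $N>1+\varepsilon$ with $N^B>p/A$. Put

$$G_n=\{f_n>NM_n\},\qquad F_n=\{(1+\varepsilon)M_n<f_n\le NM_n\}.$$

On $F_n$ we have $s(f_n,M_n)\ge s(1+\varepsilon,1)M_n^p$, so $\int_{F_n}M_n^p\to0$. The integrals $\int M_n^{1-\alpha}$ are bounded. By the Cauchy–Schwarz inequality,

$$\int_{F_n}f_n\le N\Big(\int_{F_n}M_n^p\Big)^{1/2}\Big(\int M_n^{1-\alpha}\Big)^{1/2}\longrightarrow0 .$$

Outside $F_n\cup G_n$, the mass of $f_n$ is at most $(1+\varepsilon)\int M_n$, which tends to $(1+\varepsilon)\rho$. Letting $\varepsilon\to0$ gives

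$$\liminf_n\int_{G_n}f_n\ge1-\rho.$$

On $G_n$, formula (2) gives $s(f_n,M_n)\ge B^{-1}(1-pN^{-B}/A)f_n^p$. Apply (12) to $f_n\mathbf 1_{G_n}$, with $c$ the mean of $f_n$. This yields

$$\liminf_n n^2S(f_n,M_n)\ge\Big(1-\frac{p}{AN^B}\Big)\frac KB(1-\rho)^{p+d\alpha/2}\,W^{-d\alpha/2}.$$

Letting $N\to\infty$ completes the proof. ∎
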